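# Local Soundness of Geometric Information Flow from One Convexity Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Geometric Information Flow (GIF), introduced by Štorek, Holzer, Zhang and Jana, scores a span of a language model's prompt by the log-determinant of a matrix built from its Fisher information. Their main theorem, local soundness, says that the next token carries at most this score plus $o(\tau)$ in information about a Gaussian perturbation of variance $\tau$. Its proof expands a Kullback–Leibler (KL) divergence to second order and averages the expansion by dominated convergence.

We give a short proof that expands no divergence. One application of Jensen's inequality bounds the mutual information, at every $\tau$, by the mean square of an explicit bounded function. The chain rule then evaluates that mean square. Under the same hypothesis, the error improves from $o(\tau)$ to $O(\tau^{3/2})$, and this order is optimal.

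## 1. Introduction

Information-flow control for language models needs a computable estimate of how much an output reveals about a part of the input. Štorek et al. [1] perturb the embeddings of a span by $U\sim\mathcal N(0,\tau\,\mathrm{Id})$ and sample the next token $Y$. They prove [1, Thm. 3.25] that

$$
I(U;Y)\le \tfrac12\log\det(\mathrm{Id}+\tau M)+o(\tau),
$$

where $M$ is the Fisher information of the next token at the unperturbed prompt. This theorem is what justifies reading their score as a bound on leakage.

**Limitations of existing approaches.** The proof in [1] first replaces the output marginal by a fixed reference distribution. It expands the resulting divergence through a third-cumulant estimate, transports the expansion through the network, and passes to the limit under the Gaussian integral. Short derivations in the weak-signal literature also rest on a second-order expansion of divergence [4], [5]. A logarithmic Sobolev inequality avoids the expansion [6], but it is a deeper tool and needs derivatives away from the base prompt, which the hypothesis of [1] does not provide.

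**Our Approach.** We use the fact that

$$
\tfrac98\,(t^{2/3}-1)^2-t\log t
$$

is convex, because its second derivative is a perfect square. Mutual information is a weighted sum of Jensen gaps of $t\log t$, so it is bounded by a mean square. The leading term of a mean square can be found from a first derivative.

The contributions are as follows.

- **A short proof of the full theorem.** It consists of Lemma 3.2 and the three steps of Theorem 3.4. It uses no result of [1] and no theorem of information theory.
- **The optimal error.** The same proof gives the error $O(\tau^{3/2})$, which is attained by a two-token model.

## 2. A Motivating Example

Take a scalar input and two tokens with logits $\pm h(u)$, where $h(u)=u+u|u|$. This model satisfies the hypothesis of [1] (Assumption 3.1 below), although it has no second derivative at $0$. Here $M=1$, so its score is $\frac12\log(1+\tau)\le\tau/2$.

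The token probabilities are $(1\pm v)/2$ with $v=\tanh h(U)$. Since $h$ is odd, $Y$ is uniform, and

$$
I(U;Y)=\mathbb E\,\psi(v),\qquad \psi(v):=\tfrac12\bigl[(1+v)\log(1+v)+(1-v)\log(1-v)\bigr].
$$

We have $\frac12v^2\le\psi(v)\le v^2$. The first inequality follows from $\psi(0)=\psi'(0)=0$ and $\psi''\ge1$, and the second from $\log(1+a)\le a$. Also $|\tanh^2a-a^2|\le\frac23a^4$, so

$$
\mathbb E\,v^2=\tau+2\,\mathbb E|U|^3+O(\tau^2).
$$

It follows that the true flow exceeds the score for small $\tau$:

$$
I(U;Y)-\tfrac12\log(1+\tau)\ \ge\ \sqrt{8/\pi}\;\tau^{3/2}-O(\tau^2). \tag{1}
$$

The example also shows why the obvious shortcut fails. The usual $\chi^2$ bound, here $I(U;Y)\le\mathbb E\,v^2$, is asymptotically twice too large. Half of it has the right size but lies below $I(U;Y)$. We need a square that is a global upper bound and also has the right leading constant.

## 3. Theory

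We fix notation (§3.1), state the problem (§3.2), bound the flow by a mean square (§3.3), and deduce the theorem (§3.4).

### 3.1. Notation and Preliminaries

**The model.** Fix a prompt and a span whose embeddings have $d$ coordinates in total. Let $h(u)\in\mathbb R^m$ be the hidden state when $u\in\mathbb R^d$ is added to those coordinates. In the notation of [1], $h(u)=h_T(x_T+u)$. We take $h$ to be measurable, as the definition of the flow requires. With output head $W\in\mathbb R^{V\times m}$, $b\in\mathbb R^V$, put

$$
q(u):=\operatorname{softmax}(Wh(u)+b),\qquad p:=q(0),\qquad L_i(u):=q_i(u)/p_i .
$$

Every $p_i$ is positive, and $0<L_i\le1/p_i$. Logarithms are natural and norms are Euclidean.

**Mutual information.** Let $U\sim\mathcal N(0,\tau\,\mathrm{Id}_d)$ and $\Pr(Y=i\mid U)=q_i(U)$. The flow $I(U;Y)$ is defined as the KL divergence of the joint law from the product of its marginals. The density of the former with respect to the latter is $(u,i)\mapsto L_i(u)/\mathbb E L_i(U)$. The definition therefore reads

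$$
I(U;Y)=\sum_i p_i\operatorname{Ent}\bigl(L_i(U)\bigr),\qquad
\operatorname{Ent}(X):=\mathbb E[X\log X]-\mathbb EX\,\log\mathbb EX. \tag{2}
$$

### 3.2. Problem Formulation

The only hypothesis is that of [1].

**Assumption 3.1 (Local regularity).** There are $r>0$ and $K\ge0$ such that, with $J:=Dh(0)$,

$$
\|h(u)-h(0)-Ju\|\le K\|u\|^2\qquad\text{whenever }\|u\|\le r .
$$

Let $e_i$ be the standard basis of $\mathbb R^V$, and let

$$
F:=\operatorname{diag}(p)-pp^\top=\sum_ip_i(e_i-p)(e_i-p)^\top .
$$

Write $s_i:=J^\top W^\top(e_i-p)$. The Fisher pullback and the score of [1] are

$$
M:=J^\top W^\top FWJ=\sum_ip_i\,s_is_i^\top,\qquad
\mathrm{GIF}(\tau):=\tfrac12\log\det(\mathrm{Id}_d+\tau M). \tag{3}
$$

> **Local Soundness.** The statement to be proved is $I(U;Y)\le\mathrm{GIF}(\tau)+o(\tau)$ as $\tau\to0^+$.

As in [1], the model, prompt and span are fixed, and implied constants may depend on them.

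### 3.3. A Mean-Square Bound on the Flow

Define

$$
g(t):=\tfrac32\,(t^{2/3}-1),\qquad\text{so that}\quad g(1)=0,\quad g'(1)=1 .
$$

**Lemma 3.2 (Mean-square bound).** *Every bounded positive random variable $X$ satisfies*

$$
\operatorname{Ent}(X)\le\tfrac12\,\mathbb E\,g(X)^2 .
$$

*Proof.* The function $\varphi(t):=\frac12g(t)^2-t\log t$ is convex on $(0,\infty)$, since

$$
\varphi''(t)=\tfrac12t^{-2/3}+\tfrac12t^{-4/3}-t^{-1}=\tfrac12\bigl(t^{-1/3}-t^{-2/3}\bigr)^2 .
$$

By Jensen's inequality, $\mathbb E\varphi(X)\ge\varphi(\mathbb EX)\ge-\mathbb EX\log\mathbb EX$. This is the claim. ∎

*Remark 3.3.* The exponent is forced. If $g$ is replaced by $(t^\alpha-1)/\alpha$, then $\varphi''(1)=0$ and $\varphi'''(1)=3\alpha-2$. Convexity therefore requires $\alpha=2/3$.

### 3.4. Local Soundness

**Theorem 3.4 (Local soundness of GIF).** *Under Assumption 3.1,*

$$
I(U;Y)\le\mathrm{GIF}(\tau)+O(\tau^{3/2})\qquad(\tau\to0^+).
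$$

*Proof.*

*Step 1 (linearize).* There is a constant $C$ such that

$$
\bigl|g(L_i(u))-s_i^\top u\bigr|\le C\|u\|^2\qquad\text{for all } i\text{ and all }u\in\mathbb R^d. \tag{4}
$$

Indeed, the smooth function $z\mapsto g(\operatorname{softmax}(z)_i/p_i)$ vanishes at the base logits $z_0=Wh(0)+b$ and has gradient $e_i-p$ there. By Assumption 3.1, the perturbed logits are $z_0+WJu+O(\|u\|^2)$. This gives (4) on some ball $\|u\|\le\delta$.

Outside that ball, use that $|g(L_i)|$ is bounded by a constant $B$, because $0<L_i\le 1/p_i$. The left side of (4) is then at most $B+\|s_i\|\|u\|\le(B/\delta^2+\|s_i\|/\delta)\|u\|^2$.

*Step 2 (square and average).* By (4), for all $u$,

$$
\bigl|g(L_i(u))^2-(s_i^\top u)^2\bigr|\le2C\|s_i\|\,\|u\|^3+C^2\|u\|^4 . \tag{5}
$$

We have $\mathbb E(s_i^\top U)^2=\tau\|s_i\|^2$, and $\mathbb E\|U\|^n=O(\tau^{n/2})$ by scaling. Hence (2), Lemma 3.2 and (3) give

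$$
I(U;Y)\le\tfrac12\sum_ip_i\,\mathbb E\,g(L_i(U))^2
=\tfrac\tau2\sum_ip_i\|s_i\|^2+O(\tau^{3/2})
=\tfrac\tau2\operatorname{tr}M+O(\tau^{3/2}). \tag{6}
$$

*Step 3 (identify the score).* Since $\det(\mathrm{Id}_d+\tau M)=1+\tau\operatorname{tr}M+O(\tau^2)$, we have $\mathrm{GIF}(\tau)=\frac\tau2\operatorname{tr}M+O(\tau^2)$. Substituting into (6) finishes the proof. ∎

## 4. Evaluation

The proof of the main theorem is complete. This section compares it with the original and records some by-products.

### 4.1. RQ1: What does the proof remove?

The table lists the results on which the written proof in [1] rests.

| Ingredient in [1] | Counterpart here |
|---|---|
| Exact form of the flow (Thm. 3.5) | Kept, as (2) |
| Cubic KL remainder via the cumulant generating function (Lem. 3.7) | Not needed |
| Bound on the Fisher bilinear form (Lem. 3.8) | Not needed |
| Second-order expansion of the next-token divergence (Lem. 3.9) | First-order chain rule, Step 1 |
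| Change of reference via the golden formula and Gibbs' inequality (Lem. 3.21) | Jensen's inequality, Lemma 3.2 |
| Gaussian averaging by dominated convergence (Lems. 3.17, 3.24) | Expectation of (5) |
| Diagonalization of $M$ (Lem. 3.22) | Linear term of the determinant |

The main saving is that Lemma 3.2 does two jobs at once. It removes the unknown output marginal, and it replaces the logarithm by a square with no remainder to estimate. One device is retained from [1, Lem. 3.24]: boundedness extends an estimate near the origin to all of $\mathbb R^d$. Unlike the original, the present proof has not been machine-checked.

### 4.2. RQ2: How tight is the bound?

By (1), the error in Theorem 3.4 cannot be improved to $o(\tau^{3/2})$. A second convexity inequality shows that the score is also accurate from below.

**Corollary 4.1 (Two-sided estimate).** *Under Assumption 3.1, $I(U;Y)=\mathrm{GIF}(\tau)+O(\tau^{3/2})$.*

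*Proof.* Let $k(t):=(t-1)\sqrt{3/(t+2)}$. Then $(\frac12k^2)''=27/(t+2)^3\le1/t$, by the AM–GM inequality for $t,1,1$. So $t\log t-\frac12k(t)^2$ is convex, and for bounded positive $X$,

$$
\operatorname{Ent}(X)\ge\tfrac12\,\mathbb E\,k(X)^2-\tfrac12\,k(\mathbb EX)^2 . \tag{7}
$$

The proofs of (4) and (5) used only that $g$ is smooth on $(0,\infty)$ and bounded on bounded sets, with $g(1)=0$ and $g'(1)=1$. They therefore apply to $k(t)$ and to $t-1$ as well.

The first choice gives $\mathbb E\,k(L_i(U))^2=\tau\|s_i\|^2+O(\tau^{3/2})$. The second gives $\mathbb EL_i(U)=1+O(\tau)$, because $\mathbb EU=0$, and so $k(\mathbb EL_i(U))^2=O(\tau^2)$. By (2) and (7),

$$
I(U;Y)\ge\tfrac\tau2\operatorname{tr}M-O(\tau^{3/2}).
$$

Combine this with Theorem 3.4 and its Step 3. ∎

### 4.3. RQ3: Do the other local guarantees survive?

**Faithfulness.** Our proof bypasses the uniform KL expansion of [1, Thm. 3.13], but the same inequalities recover it.

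**Corollary 4.2 (Uniform second-order faithfulness).** *Under Assumption 3.1 there is a constant $C'$ such that, for all $u\in\mathbb R^d$,*

$$
\bigl|\mathrm{KL}(q(u)\,\|\,p)-\tfrac12u^\top Mu\bigr|\le C'\bigl(\|u\|^3+\|u\|^4\bigr).
$$

*Proof.* Fix $u$, and let $X$ equal $L_i(u)$ with probability $p_i$. Then $\mathbb EX=1$ and $\operatorname{Ent}(X)=\mathrm{KL}(q(u)\|p)$. By (7) and Lemma 3.2,

$$
\tfrac12\sum_ip_i\,k(L_i(u))^2\le\mathrm{KL}(q(u)\,\|\,p)\le\tfrac12\sum_ip_i\,g(L_i(u))^2 .
$$

Apply (5) for $k$ and for $g$, and note that $\sum_ip_i(s_i^\top u)^2=u^\top Mu$. ∎

For $u=\varepsilon w$ with $\|w\|\le1$, the error is at most $C'(|\varepsilon|^3+\varepsilon^4)=o(\varepsilon^2)$, uniformly in $w$. This is the statement in [1].

**Estimated traces.** Suppose a trace estimate satisfies $\widehat T\ge(1-\varepsilon)\operatorname{tr}M$, with $0<\varepsilon<1$. Then (6) gives

$$
I(U;Y)\le\frac{\tau\,\widehat T}{2(1-\varepsilon)}+O(\tau^{3/2}).
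$$

So [1, Cor. 4.1] inherits the better error term.

**Differentiability alone.** If $h$ is measurable and merely differentiable at $0$, the original $o(\tau)$ conclusion still follows. For each $\eta>0$, Step 1 gives (4) with right side $\eta\|u\|+C_\eta\|u\|^2$. The triangle inequality in $L^2$ yields

$$
\limsup_{\tau\to0^+}\ \tau^{-1}\,\mathbb E\,g(L_i(U))^2\le\bigl(\|s_i\|+\eta\sqrt d\bigr)^2 .
$$

Let $\eta\to0$ and finish as before.

## 5. Related Work

**Geometric information flow.** The model, the score and the local soundness theorem are due to Štorek et al. [1], who also formalized their proof in Lean 4. It is the closest earlier work, and we know of no other proof written for their statement.

**Weak-signal asymptotics.** The relation between Fisher information and the mutual information of a weak input is classical. See Ibragimov and Khas'minskii [2] and, for multidimensional channels, Prelov and van der Meulen [3]. The leading term in Corollary 4.1 is an instance of that relation and is not new. Rioul [4] derives a generalized de Bruijn identity from the quadratic expansion of relative entropy. Kostal [5] obtains the trace formula by Taylor expansion for twice continuously differentiable channels. Our proof replaces such expansions by a global inequality.

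**Functional inequalities.** Aras, Lee, Pananjady and Courtade [6], extending an inequality of Efroimovich, bound mutual information through logarithmic Sobolev inequalities. Their bound involves the Fisher information averaged over the input law. Under Assumption 3.1 that average need not be finite, or even defined.

**Elementary bounds on entropy.** The function $g$ comes from statistics: $\sqrt\mu\,g(y/\mu)$ is the Anscombe residual of a Poisson observation $y$ with mean $\mu$. Its closeness to the deviance residual is well known [7], [8]. Lemma 3.2 is a one-sided form of that comparison. We claim no priority for so elementary an inequality, but we know of no earlier use of it for weak-signal bounds. The function $k$ comes from the bound

$$
t\log t-t+1\ge\frac{3(t-1)^2}{2(t+2)},
$$

which underlies a standard proof of Pinsker's inequality and is usually credited to Kemperman [9]. Related comparisons with Hellinger distance use the exponent $1/2$ and carry an extra logarithmic factor [10].

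## 6. Conclusion

Local soundness of GIF follows from the convexity of one explicit function and a linearization of the model. The argument keeps the original hypothesis and gives the optimal error $O(\tau^{3/2})$.
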